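# A short proof that the bimodal query is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are cheap and group labels are expensive, a two-sample test must decide which labels to buy. The central theorem of Li, Dasarathy, Ramamurthy and Berisha (2022) says that the asymptotic Friedman-Rafsky (FR) criterion is minimized by querying only at the two extremes of the posterior class probability. Its proof classifies the vertices of a polytope and compares them by differentiation. We prove the theorem from a single identity, the one behind the Bhatia-Davis variance bound. The proof uses only linearity of expectation, needs no discretization, and identifies every optimizer. We also give a short proof of the accompanying dimension-free rate, with a sharp constant. Finally, we show that the accompanying Type I error guarantee needs a restriction on which labels are permuted, and we prove it under that restriction.

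## 1 Introduction

A two-sample test decides whether two groups of observations share a distribution. If each observation is recorded as a feature $S$ and a group label $Z\in\{0,1\}$, the question is whether $S$ and $Z$ are independent. Li et al. (2022) studied this question when the statistician sees all features but can afford only a few labels. Their *bimodal query* spends the budget on the features most likely to have label zero and on those most likely to have label one.

The query is derived from their Theorem 2, which we regard as their main theorem. Among all sampling distributions with prescribed class proportions, it singles out an explicit two-point distribution as the minimizer of the asymptotic FR criterion. The published proof first reduces a linear program (LP) to the vertices of its feasible polytope. It then shows that a vertex has at most two nonzero coordinates and evaluates the objective at a general vertex. Last, it locates the best vertex by a case analysis of partial derivatives.

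**Contributions** We replace all of these steps by one observation: the excess cost of any feasible distribution is the expectation of a product of two nonnegative factors (Theorem 1). The complete proof takes a few lines (Appendix A) and cites no other result. It applies equally to continuous feature spaces, which the original argument reaches by an informal limit. We also revisit the two guarantees that accompany the main theorem. The dimension-free rate follows by rooting the spanning tree (Theorem 2). The Type I error bound holds when the training labels are held fixed (Theorem 3), and it can fail when they are permuted (Proposition 1).

**Related literature** Li et al. (2024) obtain the same bimodal form for a mutual information criterion, again through a discretized LP, and the tutorial of Li et al. (2025) restates the FR result. We know of no earlier treatment of the bimodal query that avoids the LP. The inequality underlying our proof is classical, however. Bhatia and Davis (2000) bound the variance of a random variable $X\in[a,b]$ with mean $u$ by $(u-a)(b-u)$, and averaging $(X-a)(b-X)\ge0$ is the standard proof of that bound. The version for general convex functions is the Edmundson-Madansky inequality (Madansky, 1959). Our contribution is to recognize the query design problem as the equality case of these inequalities. The proof of Theorem 3 is the usual group-invariance argument (see Hemerik and Goeman, 2018), applied conditionally.

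## 2 Problem Statement

Let $(S_i,Z_i)_{i=1}^n$ be i.i.d. copies of $(S,Z)\in\mathbb R^d\times\{0,1\}$, and let $p$ be the law of $S$. Write

$$\eta(s)=P(Z=0\mid S=s),\qquad u=P(Z=0),\qquad v=1-u .$$

The null hypothesis $H_0$ is that $S$ and $Z$ are independent, that is, $\eta(S)=u$ almost surely. The alternative $H_1$ is its negation. All features are observed, and $n_q\le n$ labels may be queried.

## 3 The three-stage framework

The procedure of Li et al. (2022) is as follows.

- **First stage.** Label $n_t$ uniformly chosen features. Pass them to a classification algorithm, which returns an estimate $f$ of $1-\eta$.
- **Second stage.** Among the remaining features, label the $\lfloor (n_q-n_t)/2\rfloor$ with the largest $f$. Spend the rest of the budget on those with the smallest $f$.
- **Third stage.** Run the FR test on the $n_q$ labeled points.

## 4 Theoretical analysis of the bimodal query

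Section 4.1 recalls where the optimization criterion comes from, and Section 4.2 contains the main theorem. Sections 4.3 and 4.4 treat the convergence rate and the Type I error. Section 4.5 carries the argument over to other criteria.

### 4.1 The FR criterion

Friedman and Rafsky (1979) build a Euclidean minimum spanning tree (MST) on the features and count its *cut edges*, those whose endpoints have different labels. Call this count $R_n$. If the classes have sizes $n_0$ and $n_1$, the mean of $R_n$ over all permutations of the labels is $2n_0n_1/n$. The centered statistic is

$$\overline W_n=R_n-\frac{2n_0n_1}{n}.$$

The FR test divides $\overline W_n$ by its permutation standard deviation and rejects for small values.

Henze and Penrose (1999, Theorem 2) showed that if both classes have densities and $n_0/n\to u\in(0,1)$, then $R_n/n\to 2\,\mathrm E[\eta(S)(1-\eta(S))]$ almost surely. Theorem 1 of Li et al. (2022) is a restatement of this limit for the normalized statistic. The limit motivates the problem below, and none of our proofs uses it.

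### 4.2 A sampling distribution that minimizes the FR criterion

Let $\mathbb S\subseteq\mathbb R^d$ be a Borel set of candidate features. For a probability distribution $p_q$ on $\mathbb S$, write $\mathrm E_q$ for its expectation, and call $p_q$ *feasible* if $\mathrm E_q[\eta]=u$. The design problem is

$$\min_{p_q}\ \mathrm E_q[\eta(1-\eta)]\qquad\text{subject to}\qquad \mathrm E_q[\eta]=u. \tag{1}$$

On feasible distributions the objective equals $u-\mathrm E_q[\eta^2]$. Thus, for a finite set $\mathbb S=\{s_i\}$, problem (1) is exactly the LP of Li et al. (2022): maximize $\sum_i\eta(s_i)^2p_q(s_i)$ over probability vectors with $\sum_i\eta(s_i)p_q(s_i)=u$.

#### 4.2.1 The optimal distribution

**Theorem 1.** *Suppose that $\eta$ attains its minimum $a$ over $\mathbb S$ at $s_{q_0}$ and its maximum $b$ at $s_{q_1}$, where $a<b$ and $a\le u\le b$. Put $\Delta=(u-a)(b-u)$. Then the two-point distribution*

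$$p_{q^*}(s_{q_0})=\frac{b-u}{b-a},\qquad p_{q^*}(s_{q_1})=\frac{u-a}{b-a} \tag{2}$$

*solves (1), with value $uv-\Delta$. The solutions of (1) are exactly the distributions that give these two masses to the sets $\{\eta=a\}$ and $\{\eta=b\}$, respectively. In particular, (2) is the only solution when each extreme is attained at a single point.*

The finite case is Theorem 2 of Li et al. (2022), and our hypotheses lose nothing there. The extremes are automatically attained, and the LP is infeasible unless $a\le u\le b$. If $a=b$, their formula is undefined and every feasible distribution is optimal.

The theorem is read off from the identity

$$\mathrm E_q[\eta(1-\eta)]=uv-\Delta+\mathrm E_q[(\eta-a)(b-\eta)], \tag{3}$$

which holds for every feasible $p_q$. Appendix A gives the proof.

#### 4.2.2 Sampling from a density

The distribution (2) has atoms. If $p_q$ is required to have a density with respect to $p$, the same identity still gives the optimal value and decides whether it is attained.

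**Corollary 1.** *Assume $H_1$. Let $a$ and $b$ be the essential infimum and supremum of $\eta$ under $p$, and put $\Delta=(u-a)(b-u)$. Over feasible $p_q\ll p$, the infimum in (1) is $uv-\Delta$. It is attained if and only if both $\{\eta=a\}$ and $\{\eta=b\}$ have positive probability under $p$.*

The infimum is approached by sampling where $\eta$ is close to its extremes; see Appendix B.

### 4.3 A dimension-free rate for the centered statistic

Samples from (2) contain repeated features, so the MST is not unique. We assume that ties are broken without using the labels, as the original proof implicitly does. Some such convention is necessary, since sorting by label at each of the two locations gives an MST with at most three cut edges.

**Theorem 2.** *In the setting of Theorem 1, draw $n_q\ge2$ i.i.d. pairs with features from $p_{q^*}$ and labels according to $\eta$. In every dimension,*

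$$\left|\,\mathrm E\!\left[\frac{\overline W_{n_q}}{n_q}\right]-\Big(\mathrm E_{q^*}[2\eta(1-\eta)]-2uv\Big)\right|\le\frac{3}{2n_q}.$$

*The constant $3/2$ cannot be reduced.*

This is Theorem 3 of Li et al. (2022) with its $\mathcal O(n_q^{-1})$ term made explicit. We keep their observation that at most one edge joins the two locations. Assigning each edge of a rooted tree to its child vertex then removes their split into three cases. The proof is in Appendix C.

### 4.4 Type I error under permutation

Let $T$ be any statistic of the $n_q$ labeled points, with small values counting against $H_0$. Hold the features and the first-stage labels fixed, and regard $T$ as a function of the vector $\mathbf z$ of second-stage labels. With $G$ the group of permutations of the coordinates of $\mathbf z$, define the $p$-value

$$\hat p(\mathbf z)=\frac{\#\{g\in G:\ T(g\mathbf z)\le T(\mathbf z)\}}{|G|}.$$

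**Theorem 3.** *Let $\mathbf Z$ be the observed second-stage labels. Under $H_0$, for every classification algorithm and every $T$, we have $P(\hat p(\mathbf Z)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

The statistic may use all $n_q$ points; only the permutations are restricted. Theorem 4 of Li et al. (2022) asserts this bound for a permutation test on all $n_q$ labeled pairs. Its proof passes from independence of features and labels within each stage to independence in the pooled sample. That step fails because the second-stage features can depend on the first-stage labels, and the conclusion can fail as well.

**Proposition 1.** *There are a null distribution, a classification algorithm and a level $\alpha$ for which the FR test, calibrated by permuting all $n_q$ labels over the queried features, has Type I error greater than $\alpha$.*

Both statements are proved in Appendix D. The classifier in Proposition 1 is built for the purpose, and we make no claim about the size of the effect for the classifiers in the original experiments.

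### 4.5 Extension to other criteria

In the setting of Theorem 1, let $h$ be concave on $[a,b]$, and let $\ell$ be the affine function that agrees with $h$ at $a$ and $b$. Every feasible $p_q$ satisfies

$$\mathrm E_q[h(\eta)]=\ell(u)+\mathrm E_q[(h-\ell)(\eta)].$$

The last term is nonnegative by concavity and vanishes at $p_{q^*}$. Hence (2) minimizes all concave criteria at once, which is the Edmundson-Madansky inequality. When $h$ is the binary entropy, $h(u)-\mathrm E_q[h(\eta)]$ is the mutual information between a queried feature and its label. So (2) also maximizes the criterion of Li et al. (2024) for each value of $u$.

## 5 Conclusion

With the class proportions fixed, minimizing the FR criterion means maximizing the variance of the posterior probability at a given mean. The bimodal query is optimal because that variance is largest when all mass lies at the two extremes. Identity (3) proves this directly and gives the exact loss of every other feasible distribution.

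## A Proof of Theorem 1

The function $t\mapsto t(1-t)-(t-a)(b-t)$ is affine, because the quadratic terms cancel. Under a feasible $p_q$, its mean at $t=\eta$ therefore equals its value at $t=u$, which is $uv-\Delta$. This is (3).

Since $a\le\eta\le b$, the last term of (3) is nonnegative, and it is zero exactly when $p_q$ is concentrated on $\{\eta=a\}\cup\{\eta=b\}$. A distribution with masses $1-w$ and $w$ on these two sets is feasible exactly when $(1-w)a+wb=u$, that is, when $w=(u-a)/(b-a)\in[0,1]$. These are the masses in (2). ∎

## B Proof of Corollary 1

Under $H_1$ the function $\eta$ is not almost surely constant, so $a<u<b$. Identity (3) holds for any constants $a,b$. If $p_q\ll p$, then $a\le\eta\le b$ holds $p_q$-almost surely, so the objective is at least $uv-\Delta$.

Take $0<\varepsilon<\min(u-a,b-u)$. The sets $\{\eta\le a+\varepsilon\}$ and $\{\eta\ge b-\varepsilon\}$ have positive probability under $p$. The conditional means of $\eta$ on them lie on opposite sides of $u$, so some mixture of the two conditional laws is feasible. For this mixture the last term of (3) is at most $\varepsilon$, which identifies the infimum.

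If both $\{\eta=a\}$ and $\{\eta=b\}$ have positive probability, the same construction works with $\varepsilon=0$. Conversely, by (3) a minimizer is concentrated on these two sets. It gives positive mass to each because $a<u<b$, and then so does $p$. ∎

## C Proof of Theorem 2

Write $m=n_q$ and $\eta_i=\eta(S_i)$. Given the features and the tree, the labels are independent, and $Z_i=0$ with probability $\eta_i$. Root the tree at vertex $1$, and let $\pi(i)$ be the parent of vertex $i\ge2$. The edge $\{i,\pi(i)\}$ is cut with conditional probability

$$\eta_i(1-\eta_{\pi(i)})+\eta_{\pi(i)}(1-\eta_i)=2\eta_i(1-\eta_i)+(\eta_{\pi(i)}-\eta_i)(1-2\eta_i).$$

The last term has absolute value at most one, and it vanishes unless the edge joins $s_{q_0}$ to $s_{q_1}$. An MST has at most one such edge, since all other edges have length zero and one such edge suffices for connectivity. Summing over $i=2,\dots,m$ and using $\mathrm E[\eta_i(1-\eta_i)]=uv-\Delta$ gives

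$$\big|\mathrm E[R_m]-2(m-1)(uv-\Delta)\big|\le1 .$$

Unconditionally the labels are i.i.d. with $P(Z_i=0)=u$, so $\mathrm E[2n_0n_1/m]=2(m-1)uv$. Since $0\le\Delta\le1/4$, it follows that

$$\big|\mathrm E[\overline W_m]+2m\Delta\big|\le1+2\Delta\le\tfrac32 .$$

Divide by $m$ and use $\mathrm E_{q^*}[2\eta(1-\eta)]-2uv=-2\Delta$ to obtain the bound.

For sharpness, take $a=0$, $b=1$ and $u=1/2$. Then $R_m=1$ if both locations occur, and $R_m=0$ otherwise. Hence $\mathrm E[\overline W_m]+2m\Delta=3/2-2^{1-m}$, which tends to $3/2$. ∎

## D Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Condition on all $n$ features, on the first-stage indices and labels, and on any auxiliary randomness of the procedure. This fixes the second-stage indices and the function $T$. Under $H_0$ the coordinates of $\mathbf Z$ remain i.i.d., so $g\mathbf Z$ has the same conditional law as $\mathbf Z$ for every $g\in G$.

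Fix $\mathbf z$. Since $G$ is a group, $\hat p(g\mathbf z)$ is the fraction of $g'\in G$ with $T(g'\mathbf z)\le T(g\mathbf z)$. Let $B=\{g:\hat p(g\mathbf z)\le\alpha\}$. If $B$ is nonempty, choosing $g\in B$ with the largest $T(g\mathbf z)$ gives $|B|/|G|\le\hat p(g\mathbf z)\le\alpha$. Therefore, conditionally,

$$P(\hat p(\mathbf Z)\le\alpha)=\mathrm E\Big[\frac1{|G|}\sum_{g\in G}\mathbf 1\{\hat p(g\mathbf Z)\le\alpha\}\Big]\le\alpha .$$

Averaging over the conditioning variables completes the proof. ∎

**Proof of Proposition 1.** Let $S$ be uniform on $[0,1]$, and let $Z$ be an independent fair coin. Take $n=20$, $n_t=2$ and $n_q=3$, so that the second stage queries one point with the smallest $f$, with ties broken by index. Let $I$ be the open interval between the two training features. The classifier returns $f=1-\mathbf 1_I$ if the training labels differ, and $f=\mathbf 1_I$ if they agree.

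The MST is the path through the three queried points in increasing order. When both labels occur, two of their three arrangements give $R_3=1$ and the third gives $R_3=2$. The centering and scaling of the FR statistic are invariant under permutation, so the $p$-value is $2/3$ whenever $R_3=1$.

The ranks of the training features form a uniform choice among $\binom{20}{2}=190$ pairs, independent of all labels. Each of the following disjoint events forces $R_3=1$.

- The training labels differ and the ranks are not adjacent. The third point then lies between two opposite labels. This event has probability $\frac12\cdot\frac{171}{190}$.
- The training labels agree, the ranks are not $\{1,20\}$, and the third label differs from the first two. The third point is then an endpoint of the path. This event has probability $\frac12\cdot\frac{189}{190}\cdot\frac12$.

The $p$-value thus equals $2/3$ with probability at least $531/760>0.69$. At level $\alpha=0.69$, the Type I error exceeds $\alpha$. ∎
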